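# Individual Fairness meets the Birthday Paradox. A few close pairs give optimal domain adaptation.

Claude

*Autonomous unpublished manuscript*

## Abstract

In a high-dimensional sample almost nobody has a close counterpart, so checking individual fairness (IF) on the sample looks like a weak test. We determine how much this test is worth, both for fairness and for domain adaptation (DA). We show that (i) the distance of a model from the fair functions generalizes, uniformly over a model class, at a rate set by the few closest pairs in the sample. The bound is sharp up to logarithms for every fair metric and every population. We also show that (ii) penalizing this distance is a minimax optimal DA method for each target population, up to logarithms of the sample size and of a covering number, whenever the model class beats nonparametric regression. Consider an $m$-dimensional fair metric with $m\ge4$, a class of pseudo-dimension $d$ with mis-specification $\eta$, $\ell$ source labels, and $n$ inputs per domain. The optimal target risk is then

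$$\eta+\frac d\ell+\Big(\frac d{n^2}\Big)^{2/m}+\Big(\frac\eta n\Big)^{2/(m+2)} .$$

For fixed $d$, the third term is the square of the noiseless nearest-neighbor rate. The fourth is an unavoidable amplification of mis-specification.

## 1 Introduction

Mukherjee *et al.* [1] showed that enforcing IF can carry the accuracy of a mis-specified model to a new domain, provided that the regression function is fair. Their inductive guarantee concerns a population regularizer. Their transductive guarantee needs a similarity graph that links every target point to the source. At fine scales, however, the similarity graph of a real sample has almost no edges. This leaves two questions:

1. When is a model that is individually fair on the sample also individually fair on the population?
2. How accurate is such a model in the target domain, and could a method designed for DA do better?

As an example, suppose that we predict occupations from $n$ biographies of men (the source) and $n$ biographies of women (the target). A typical target biography resembles no source biography. But there are $n^2$ pairs, and a few of them describe nearly the same career. A model with $d$ parameters has little room to treat many more than $d$ such pairs fairly while being unfair elsewhere.

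Two things complicate this picture. The close pairs come from the dense parts of the population, and a mis-specified model must mistreat some of them. We show that a single function of the population accounts for both. Our contributions are:

1. We prove a generalization bound for IF that holds on every metric space and is sharp on every population (Proposition 2.1 and Theorem 2.3).
2. We show that an IF regularizer with no kernel, bandwidth, or density ratio attains the minimax DA risk. It competes even with methods that know the distribution of the relevant attributes in the target (Theorems 2.6 and 2.7).
3. In the other direction, we use DA to show that the same rate limits every method for enforcing or certifying IF (Theorem 3.1).

Appendix C reviews the origins of the techniques.

## 2 Adapting to a New Domain by Being Fair on the Sample

Each input $x\in\mathcal X$ has a **content** $u(x)$, its relevant attributes, in a Polish metric space $(\mathcal U,\rho)$. The fair metric is $\rho(x,x')=\rho(u(x),u(x'))$, so inputs that differ only in sensitive features are at distance zero. For a distribution $\mu$ on $\mathcal X$, we write $\bar\mu$ for its content law and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

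Following Dwork *et al.* [2], a function is **fair** if it equals $G\circ u$ for a 1-Lipschitz $G:\mathcal U\to[-1,1]$. The **unfairness** of $f:\mathcal X\to[-1,1]$ is

$$R_\mu(f)=\inf_{g\text{ fair}}\|f-g\|_\mu^2 .$$

We write $\widehat R(f)$ when $\mu$ is the empirical distribution of the inputs. Lipschitz functions extend from subsets, so for inputs $x_1,\dots,x_n$ this is the quadratic program

$$\widehat R(f)=\min\Big\{\frac1n\sum_i(f(x_i)-g_i)^2:\ |g_i-g_j|\le\rho(x_i,x_j)\text{ for all }i,j\Big\}.$$

It is the cost of post-processing the predictions until they are fair [4].

Throughout, $n\ge2$, $d\ge1$, $L=\log(en)$, and balls $B(u,h)$ are closed. Positive constants $c,C$ depend at most on the overlap constant $\kappa\ge1$ below. As usual, we assume that suprema are measurable and minimizers exist.

### 2.1 Warm Up: Unfairness That a Sample Cannot See

Unfairness can hide among individuals with few peers. For a content law $\nu$, define the **isolation profile**

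$$I_\nu(h,p)=\nu\{u:\ \nu(B(u,h))<p\},$$

and for $a\ge0$ let

$$\psi_\nu(a)=\sup_{0<h\le1,\ 0<p\le1/n}\ \min\Big\{h^2I_\nu(h,p),\ \frac{a+dh^2/n}{np}\Big\}. \tag{1}$$

The first entry is the unfairness of mistreating all isolated individuals by $h$. The second reflects that only a fraction $np$ of them meet a peer in the sample.

**Proposition 2.1.** *For every $\nu$, $d$ and $a\ge0$, there are a population $\mu$ with $\bar\mu=\nu$ and a class $\mathcal F$ of at most $2^d$ functions with the following property. With probability at least $3/4$ over $n$ draws from $\mu$, some $f\in\mathcal F$ has $\widehat R(f)\le a$ and $R_\mu(f)\ge c\,\psi_\nu(a)$.*

*Proof.* Fix $(h,p)$ attaining half the supremum in (1). Let $A$ be the set of isolated contents, which has mass $I=I_\nu(h,p)$. Give each individual an independent uniform mark in $[0,1]$ and an independent uniform sign $s$.

For $E\subset A\times[0,1]$, put $f_E=\frac h2\,s\,\mathbf 1_E$. Fair functions ignore $s$, so $R_\mu(f_E)=h^2\mu(E)/4$.

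Call a sample point in $E$ *crowded* if another sample point lies within distance $h$. The expected number of crowded points is at most $n^2p\,\mu(E)$. Setting $f_E$ to zero at these points makes it Lipschitz on the sample. We use this in two ways.

- Take $\mu(E)=\min\{I,a/(h^2np)\}$ and $\mathcal F=\{f_E\}$. Then $\mathbb E\widehat R(f_E)\le a/4$, and Markov's inequality applies.
- Take $d$ disjoint sets of mass $\min\{I/d,1/(8n^2p)\}$, and let $E$ range over their unions. With probability at least $3/4$, at least half of these sets have no crowded point. Their union $E$ has $\widehat R(f_E)=0$.

These give unfairness at least $c\min\{h^2I,a/(np)\}$ and $c\min\{h^2I,dh^2/(n^2p)\}$, respectively. Choose the larger. ∎

### 2.2 Generalization of Individual Fairness

We now show that no class can hide substantially more.

**Assumption 2.2.** The class $\mathcal F$ consists of functions $\mathcal X\to[-1,1]$ and has pseudo-dimension at most $d$.

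This covers linear models and ReLU networks of a fixed architecture. No smoothness is required.

**Theorem 2.3.** *Let $X_1,\dots,X_n$ be independent draws from $\mu'$. Let $\mu\le\kappa\mu'$ be a probability measure with content law $\nu$. Under Assumption 2.2, with probability at least $1-1/n$, every $f\in\mathcal F$ satisfies*

$$R_\mu(f)\le C\Big[\widehat R(f)+\frac{dL}n+L^2\,\psi_\nu\big(\widehat R(f)\big)\Big].$$

Taking $\mu=\mu'$ gives ordinary generalization. Other choices of $\mu$ cover subpopulations. By Proposition 2.1, the last term is necessary for every $\nu$, up to the factor $L^2$.

**Example: covering numbers.** Suppose that $N(h)$ sets of diameter at most $h$ cover $\mathcal U$. Any such set that contains an isolated content has mass below $p$, so $I_\nu(h,p)\le pN(h)$. Bounding a minimum by a geometric mean gives

$$\psi_\nu(a)\le\sup_{h\le1}\min\Big\{h^2,\ h\sqrt{(a+dh^2/n)N(h)/n}\Big\}.$$

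Theorem 2.3 thus yields a certificate that can be evaluated from the sample and the metric. On $[0,1]^m$ with the sup-norm and $m\ge4$, we have $N(h)\le(2/h)^m$, and so

$$\psi_\nu(a)\le C\big[(a/n)^{2/(m+2)}+(d/n^2)^{2/m}\big]. \tag{2}$$

*Proof sketch of Theorem 2.3.* At each scale $h$, we discard the isolated individuals and divide the rest into cells of diameter $O(h)$ and mass about $p$. Suppose that a further mass $w$ must be removed to eliminate all violations larger than a constant multiple of $h$. A birthday argument then finds about $n^2pw$ disjoint violating pairs in the sample, with exponentially small failure probability. This allows a union bound over a net of $\mathcal F$. Finally, we glue the scales into one fair function. See Appendix A.1.

We close this subsection with a comparison. Rothblum and Yona [3] bound the fraction of *random pairs* that a model mistreats. When few pairs are similar, that fraction can be small although every individual is mistreated relative to their peers. The regularizer of Yurochkin and Sun [5] searches the input space for comparable points, so it also demands fairness at inputs that never occur. Theorem 2.3 compares only sampled individuals, yet it controls the distance to a function that is fair for all pairs.

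### 2.3 The Adaptation Guarantee

We observe $n$ inputs from a source $P$ and $n$ inputs from a target $Q$, all independent. The first $\ell$ source inputs, $1\le\ell\le n$, carry labels $Y_i\in[-1,1]$. The regression function $f_0$ is common to both domains. From now on, $\nu=\bar Q$.

**Assumption 2.4.** The function $f_0$ is fair, and some $f^*\in\mathcal F$ has $\|f^*-f_0\|_P^2+\|f^*-f_0\|_Q^2\le\eta$.

**Assumption 2.5.** Some probability measure $P'\le\kappa P$ has $W_2(\bar P',\nu)\le\Delta$, where $W_2$ is the Wasserstein distance for $\rho$.

Assumption 2.5 concerns contents only, so $P$ and $Q$ may have disjoint supports. If $\nu\le\kappa\bar P$, it holds with $\Delta=0$ by reweighting $P$.

Let $\widehat E(f)=\frac1\ell\sum_{i\le\ell}(f(X_i)-Y_i)^2$, and compute $\widehat R$ on all $2n$ inputs. For a sufficiently large absolute constant $C_0$, our estimator is

$$\hat f\in\arg\min_{f\in\mathcal F}\ \Big[\Big(\widehat E(f)-\min_{\mathcal F}\widehat E-\frac{C_0dL}{\ell}\Big)_++\widehat R(f)\Big]. \tag{3}$$

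The tolerance in the first term keeps the estimator from trading fairness for label noise. The regularizer does not use the domain of any input, and the estimator does not use $\nu,\eta,\kappa$ or $\Delta$. For convex $\mathcal F$, the problem is convex.

**Theorem 2.6.** *Under Assumptions 2.2, 2.4 and 2.5, with probability at least $1-1/n$, every $f\in\mathcal F$ satisfies*

$$\|f-f_0\|_Q^2\le C\|f-f_0\|_P^2+CL^2\Big[\Delta^2+\widehat R(f)+\frac dn+\psi_\nu(\widehat R(f))\Big]. \tag{4}$$

*Moreover, the estimator (3) satisfies*

$$\mathbb E\big[\|\hat f-f_0\|_P^2+\|\hat f-f_0\|_Q^2\big]\le CL^2\Big[\Delta^2+\eta+\frac d\ell+\psi_\nu(\eta)\Big]. \tag{5}$$

Like discrepancy bounds [7], inequality (4) applies to every model in the class. Like the bounds of [1], it captures the effect of enforcing fairness.

**Example: the Laplacian regularizer does not suffice.** Take contents $0,1,\dots,M$ at mutual distance 2, with $M$ divisible by 4. Let $\nu$ put mass $\delta=1/M$ on $0$ and spread the rest evenly. Let $\bar P$ be the equal mixture of $\nu$ and a point mass at $0$. A sensitive feature records the domain.

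Set $f_0(0)=1$. Set $f_0=-1$ on three quarters of the other contents and $f_0=1$ on the rest. Let $\mathcal F=\{f_+,f_-\}$, where both functions equal $f_0$ on the source. On the target, $f_+$ has the wrong sign only at content $0$, and $f_-=-f_+$. Thus $\eta=4/M$.

Any nonzero kernel $W\ge0$ that is non-increasing in the fair distance has the form $\alpha+\beta\mathbf 1\{\text{same content}\}$ with $\alpha,\beta\ge0$. The population penalty of [1] equals $\mathbb EW-\mathbb E[Wf(X_s)f(X_t)]$, where $X_s\sim P$ and $X_t\sim Q$ are independent. For $f_+$, the last expectation is

$$\alpha\,(\mathbb E_Pf_+)(\mathbb E_Qf_+)+\beta\Big(\frac{(1-\delta)^2}{2M}-\frac{\delta(1+\delta)}2\Big)<0,$$

and for $f_-$ it has the opposite sign. For every such kernel and every positive penalty weight, that estimator therefore selects $f_-$. Its target risk is at least 3, even with infinite data. By (5), our estimator has risk $O(L^2/M)$ when $\ell=n=M$.

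### 2.4 Optimality on Each Target Population

Linear models already make (5) unimprovable. Let $\mathcal X=\mathcal U\times\mathbb R^{d+1}$, with sensitive features $s=(s_0,\dots,s_d)$. Let $\mathcal F$ consist of the functions

$$f_\theta(u,s)=s_0+\textstyle\sum_{j=1}^d\theta_js_j,\qquad\theta\in\mathbb R^d,$$

clipped to $[-1,1]$. An *instance* is a problem with $\bar Q=\nu$ and $\bar P\ge\nu/2$ that satisfies Assumption 2.4. Define

$$\mathfrak M=\inf_{\tilde f}\ \sup_{\text{instances}}\ \mathbb E\|\tilde f-f_0\|_Q^2 .$$

The estimator $\tilde f$ may know $\nu$ and $\eta$, and it need not lie in $\mathcal F$.

We need two more quantities. The first is the nonparametric rate

$$\varphi_\nu=\sup_{0<h\le1}h^2I_\nu\big(h,1/(\ell h^2)\big).$$

Directly from the definitions, $\varphi_\nu\ge1/\ell$ and $\varphi_\nu\ge\psi_\nu(\eta)$. The second is $K=\lceil\log_2(8nN_\nu)\rceil$. Here $N_\nu$ is the least number of sets of diameter at most $1/(8n)$ that cover all but $1/(8n)$ of the mass of $\nu$.

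**Theorem 2.7.** *For every $(\mathcal U,\rho)$, $\nu$, $d$, $\eta\ge0$ and $\ell\le n$,*

$$\frac{c\,r}{(KL)^2}\le\mathfrak M\le CL^2r,\qquad\text{where } r=\min\Big\{\varphi_\nu,\ \eta+\frac d\ell+\psi_\nu(\eta)\Big\}.$$

*The estimator (3) attains the upper bound whenever $\eta+d/\ell\le\varphi_\nu$. Otherwise, local averaging attains it.*

**Corollary 2.8.** *Let $\nu$ be uniform on $[0,1]^m$ with the sup-norm, let $m\ge4$, and let $d\le n$. Up to factors polynomial in $m$ and $\log n$,*

$$\mathfrak M\asymp\min\Big\{\ell^{-2/(m+2)},\ \eta+\frac d\ell+\Big(\frac d{n^2}\Big)^{2/m}+\Big(\frac\eta n\Big)^{2/(m+2)}\Big\}.$$

The corollary has three consequences.

1. The dimension of the fair metric is paid for with unlabeled inputs. The labels only need to pay for $d$.
2. For $\eta=0$ and fixed $d$, adaptation costs $n^{-4/m}$, although the squared distance to a typical nearest neighbor is $n^{-2/m}$. By (2), adaptation is free up to logarithms in four or fewer dimensions.
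3. Mis-specification below $n^{-2/m}$ is amplified to $(\eta/n)^{2/(m+2)}$ by every method. A population-level analysis cannot see this term.

Earlier minimax results for covariate shift [8, 9, 10] treat nonparametric classes, and $\varphi_\nu$ is a rate of that kind. In that setting, Kpotufe and Martinet [8] found that unlabeled data do not improve the rate.

The closest earlier work is by Ben-David and Urner [6]. For noiseless classification with a realizable target, they proved a lower bound of order the square root of the domain size. They also gave algorithms that use a large unlabeled sample. The idea of hiding the answer in source–target collisions is theirs. Theorem 2.7 gives matching bounds for each population, over all scales of an arbitrary metric, with noise and mis-specification.

## 3 Limits of Individual Fairness via Domain Adaptation

Proposition 2.1 limits only the statistic $\widehat R$. Another statistic might certify fairness from fewer individuals, and another algorithm might enforce it faster. The DA lower bound rules out both.

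In the setting of Section 2.4, let $P'\le2P$ be the source reweighted to have content law $\nu$. Put $\mu=(P'+Q)/2$. Fairness of $f_0$ and Lemma A.3 give, for every $f$,

$$R_\mu(f)\le\|f-f_0\|_P^2+\|f-f_0\|_Q^2,\qquad \|f-f_0\|_Q^2\le8R_\mu(f)+4\|f-f_0\|_P^2. \tag{6}$$

For models that are accurate on the source, adapting and being fair are therefore the same requirement.

**Theorem 3.1.** *In the setting of Theorem 2.7, the following hold.*

1. *(Enforcing IF.) For every $[-1,1]$-valued estimator, some instance has*
$$\mathbb E\big[\|\tilde f-f_0\|_P^2+R_\mu(\tilde f)\big]\ge c\,r/(KL)^2 .$$
*If $\eta+d/\ell\le\varphi_\nu$, the estimator (3) makes the left side at most $CL^2r$ in every instance.*

2. *(Certifying IF.) Let $\Gamma(f)\ge0$ be any statistic. Suppose that in every instance, with probability at least $1-1/n$, we have $R_\mu(f)\le\Gamma(f)$ for all $f\in\mathcal F$. Then some instance has a model $f^*\in\mathcal F$ with $R_\mu(f^*)\le\eta$ and*
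$$\mathbb E\,\Gamma(f^*)\ge c\,\psi_\nu(\eta)/(KL)^2-C(\eta+dL/n).$$

## 4 Conclusion

One function of the population governs the generalization of IF, the cost of enforcing it, and the minimax risk of adapting with it. A fairness penalty that knows nothing about the shift is enough to attain that risk.

Our bounds match only up to logarithms, and we take the fair metric as given. The minimax lower bounds also lose the factor $K^2$, where $K=O(m\log n)$ on the $m$-dimensional cube. This loss reflects concentration of measure: on a sphere of very high dimension, everyone is isolated but every fair function is nearly constant. Proposition 2.1 and Theorem 2.3 have no such loss. Whether representation alignment is optimal in that regime remains open.

## References

[1] D. Mukherjee, F. Petersen, M. Yurochkin, Y. Sun. Domain adaptation meets individual fairness. And they get along. *NeurIPS*, 2022.

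[2] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[3] G. Rothblum, G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.

[4] F. Petersen, D. Mukherjee, Y. Sun, M. Yurochkin. Post-processing for individual fairness. *NeurIPS*, 2021.

[5] M. Yurochkin, Y. Sun. SenSeI: Sensitive set invariance for enforcing individual fairness. *ICLR*, 2021.

[6] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

[7] S. Ben-David et al. A theory of learning from different domains. *Machine Learning*, 2010.

[8] S. Kpotufe, G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021.

[9] R. Pathak, C. Ma, M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.

[10] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

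[11] E. Fischer et al. Monotonicity testing over general poset domains. *STOC*, 2002.

[12] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.

[13] P. Berman, S. Raskhodnikova, G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

[14] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[15] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[16] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

[17] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[18] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

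[19] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs of the Theorems

We use three standard facts.

**(F1)** Under Assumption 2.2, $\mathcal F$ has an $n^{-2}$-net of size $e^{CdL}$ in $L^1(\mu')$, for every probability measure $\mu'$ [17].

**(F2)** Let a family of sets have growth function $\Pi$, and let $\delta\le1/2$. With probability at least $1-\delta$, each set $A$ in the family contains at most $2n\mu'(A)+C\log(\Pi(2n)/\delta)$ of $n$ draws from $\mu'$ [18, Section 5.1].

**(F3)** There is an absolute constant $C_1$ such that, with probability at least $1-1/n$,

$$\widehat E(f)-\widehat E(f_0)\ge\tfrac12\|f-f_0\|_P^2-C_1dL/\ell\quad\text{for all }f\in\mathcal F,$$

and $\widehat E(f^*)-\widehat E(f_0)\le2\eta+C_1dL/\ell$. The first inequality is [19, Theorem 11.4] combined with the covering bound of [17]. The second is Bernstein's inequality.

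### A.1 Proof of Theorem 2.3

Write $v_f(x,x')=|f(x)-f(x')|-\rho(x,x')$ for the violation of a pair. We may assume that $\mu$ has no atoms, by attaching to each input an independent uniform mark that $u$ and $\mathcal F$ ignore. Let $\mathcal H=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. The next two lemmas are proved in Appendix B.

**Lemma A.1.** *Fix $f$, $h\in(0,1]$ and $p\in(0,1/n]$. There is a non-random set $S$ such that:*

*(a) $v_f(x,x')\le44h$ for all $x,x'\notin S$;*

*(b) for each $t>0$, with probability at least $1-2e^{-t}$, the sample contains at least $c\,n^2p\,(\mu(S)-I_\nu(h,p))-4t$ disjoint pairs with $v_f>4h$.*

**Lemma A.2.** *Let $f$ take values in $[-1,1]$. Suppose that for each $h\in\mathcal H$ we have $v_f\le44h$ on pairs outside a set $S_h$. Then $R_\mu(f)\le C\big[n^{-2}+\sum_{h\in\mathcal H}h^2\mu(S_h)\big]$.*

**The good event.** Take the net from (F1), and let $f^\circ$ be the net point of $f$. By Markov's inequality, the set $\{|f-f^\circ|>1/n\}$ has $\mu'$-mass at most $1/n$. By Sauer's lemma, these sets have $\Pi(2n)\le e^{CdL}(2n+1)^{2d}$. So by (F2), with probability at least $1-1/(2n)$, each of them contains at most $CdL$ sample points.

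Let $\mathcal G=\{2^{-j}/n:\ 0\le j\le\lceil\log_2n\rceil\}$. Apply Lemma A.1 with $t=CdL$ to every net point, every $h\in\mathcal H$ and every $p\in\mathcal G$. With probability at least $1-1/(2n)$, all the conclusions (b) hold. We work on the intersection of the two events.

**One scale.** Fix $f\in\mathcal F$, and let $g$ be a fair function attaining $\widehat R(f)$. Put

$$m_h=\#\{i:\ |f-g|(X_i)>h\},\qquad b_h=(m_h+dL)/n .$$

Then $h^2m_h\le n\widehat R(f)$ and $\sum_hh^2m_h\le\frac43n\widehat R(f)$.

Consider a sampled pair with $v_{f^\circ}>4h$. If $|f-f^\circ|\le1/n\le h$ at both points, then $v_f>2h$, so one of the points is counted in $m_h$. Hence there are at most $m_h+CdL$ disjoint pairs with $v_{f^\circ}>4h$. The set $S_{h,p}$ that Lemma A.1 assigns to $f^\circ$ therefore satisfies

$$\mu(S_{h,p})\le I_\nu(h,p)+C\,b_h/(np).$$

Choose the largest $p\in\mathcal G$ with $I_\nu(h,p)\le b_h/(np)$. One exists, because the right side is at least 1 at the smallest grid point. Then $\mu(S_{h,p})\le Cb_h/(np)$.

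If $p=1/n$, this gives $h^2\mu(S_{h,p})\le Ch^2b_h$. Otherwise $2p\in\mathcal G$, and maximality gives

$$\frac{h^2b_h}{2np}\le\min\Big\{h^2I_\nu(h,2p),\ L\,\frac{\widehat R(f)+dh^2/n}{2np}\Big\}\le L\,\psi_\nu(\widehat R(f)).$$

In both cases, $h^2\mu(S_{h,p})\le Ch^2b_h+CL\psi_\nu(\widehat R(f))$.

**All scales.** Sum over the at most $CL$ scales and apply Lemma A.2 to $f^\circ$. This gives the claimed bound for $R_\mu(f^\circ)$. Finally,

$$R_\mu(f)\le2R_\mu(f^\circ)+2\|f-f^\circ\|_\mu^2\le2R_\mu(f^\circ)+4\kappa/n^2.\qquad∎$$

### A.2 Proof of Theorem 2.6

Let $\mu=(P'+Q)/2$ and $\mu'=(P+Q)/2$, so that $\mu\le\kappa\mu'$.

**Lemma A.3.** *For every $f$ and every $a\ge0$,*

$$\|f-f_0\|_Q\le2\sqrt{R_\mu(f)}+\sqrt\kappa\,\|f-f_0\|_P+2\Delta,$$

$$\psi_{\bar\mu}(a)\le8\psi_\nu(a)+4\Delta^2+2a+2d/n .$$

For each $i\le n$, toss a fair coin to keep either the $i$-th source input or the $i$-th target input. This produces $n$ independent draws from $\mu'$, on which the empirical unfairness is at most $2\widehat R(f)$. By (1), $\psi_\nu$ is non-decreasing and

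$$\psi_\nu(ta)\le t\,\psi_\nu(a)\quad\text{for }t\ge1. \tag{7}$$

Theorem 2.3 and Lemma A.3 now give (4).

For (5), take $C_0=2C_1$ and put $A=\widehat R(f^*)+2\eta$. Since $f_0$ is fair, $\mathbb E\widehat R(f^*)\le\eta/2$, and so $\mathbb EA\le3\eta$.

On the event (F3), we have $\widehat E(f^*)-\min_{\mathcal F}\widehat E\le2\eta+C_0dL/\ell$. The objective (3) at $f^*$ is thus at most $A$. It follows that

$$\widehat R(\hat f)\le A,\qquad\widehat E(\hat f)\le\widehat E(f^*)+C_0dL/\ell+A.$$

By (F3) again, $\|\hat f-f_0\|_P^2\le C(A+dL/\ell)$.

Insert these bounds into (4) and take expectations. If $\eta>0$, then (7) gives $\mathbb E\psi_\nu(A)\le\mathbb E[1+A/\eta]\,\psi_\nu(\eta)\le4\psi_\nu(\eta)$. If $\eta=0$, then $A=0$ almost surely. The failure events contribute at most $C/n$. ∎

### A.3 Proof of Theorem 2.7

**Upper bound.** In view of (5) and $\psi_\nu(\eta)\le\varphi_\nu$, it suffices to attain the risk $CL\varphi_\nu$.

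Let $h(u)$ be the smallest $h\in\{1,\frac12,\dots\}$ with $\nu(B(u,h))\ge1/(\ell h^2)$. Necessarily $h(u)\ge\ell^{-1/2}$. Predict the average label in $B=B(u,h(u))$. Predict 0 if $B$ has no labels or if $h(u)$ does not exist.

The risk at $u$ is at most $h(u)^2+3/(\ell\bar P(B))\le7h(u)^2$. Moreover,

$$\nu\{h(u)=h\}\le I_\nu\big(h/2,4/(\ell h^2)\big)\le4\varphi_\nu/h^2,$$

and the contents without an $h(u)$ have mass at most $\varphi_\nu$. Summing over $h$ proves the upper bound.

**Lower bound.** We need two more lemmas.

**Lemma A.4.** *Let $H\in(0,1]$, $p>0$ and $I=I_\nu(H,p)$, with $H^2I\ge1/(2n)$. Put $h=H/(8K)$. There are finitely many functions $b_k:\mathcal U\to[0,h]$, with disjoint cells $C_k=\{b_k>0\}$ of masses $q_k=\nu(C_k)$, such that:*

*(a) $\sum_k\omega_kb_k$ is 1-Lipschitz for all $\omega_k\in[-1,1]$;*

*(b) $0<q_k<p$, $\ \nu\{b_k=h\}\ge q_k/4$, and $\sum_kq_k\ge I/8$.*

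**Lemma A.5.** *Let $J\ge1$ be an integer and let $0<\lambda_0\le1/J^2$. There is a random pair $(\lambda,a)\in[\lambda_0,1]\times\{\pm1\}$ such that, if $Z$ is Poisson with mean $\lambda$ given $(\lambda,a)$,*

$$\mathbb P(a=-1)\le9J^2\lambda_0,\qquad\mathbb E\lambda\le(1+6J)\lambda_0,\qquad\sum_{i\ge1}\big|\mathbb E[a\mathbf 1\{Z=i\}]\big|\le\frac{4\lambda_0}{J!}.$$

Given $w>0$, we arrange the cells in *$w$-blocks*. Each cell of mass at least $w/2$ forms its own block. The others are packed greedily into blocks of mass in $[w/2,w]$, with at most one lighter block left over. The $d$ heaviest blocks (or all blocks, if there are fewer) have total mass at least $\min\{I/8,dw/2\}$.

Below, sensitive features and values of $f_0$ that are not specified are zero. Contents have law $\nu$ in both domains, except for the source in Step 3.

**Step 1: label noise.** Choose $H$ and $p=1/(\ell H^2)$ with $H^2I\ge\varphi_\nu/2\ge1/(2n)$. Apply Lemma A.4 and form $p$-blocks, each of which has mass at most $p$. Let $\beta_j$ be the sum of the $b_k$ in block $j$. Take $P=Q$ and labels in $\{\pm1\}$. Consider two families indexed by signs $\theta_j$.

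- Use the $d$ heaviest blocks, with $s_j=\beta_j(u)$ and $f_0=\sum_j\theta_j\beta_j$. The model is well specified.
- Use all blocks, of total mass $\tau$, with $s=0$ and $f_0=\alpha\sum_j\theta_j\beta_j$. Here $\alpha^2=\min\{1,\eta/(2h^2\tau)\}$, so Assumption 2.4 holds.

In both families, flipping one sign changes the law of the data by Kullback–Leibler divergence at most $3\ell ph^2\le3/64$. By Pinsker's inequality, each uniformly drawn sign is guessed wrongly with probability at least $1/4$. As in Assouad's lemma [20], we sum the resulting losses over the sets $\{\beta_j=h\}$. The two risks are at least $ch^2\min\{I,dp\}$ and $c\min\{h^2I,\eta\}$. Hence

$$\mathfrak M\ge cK^{-2}\min\{\varphi_\nu,\ \eta+d/\ell\}\ge c/(K^2n). \tag{8}$$

It remains to prove, for all $H\le1$ and $p\le1/n$, with $I=I_\nu(H,p)$, that

$$\mathfrak M\ge\frac c{K^2}\min\Big\{H^2I,\frac{dH^2}{n^2p}\Big\}\qquad\text{and}\qquad\mathfrak M\ge\frac c{(KL)^2}\min\Big\{H^2I,\frac\eta{np}\Big\}. \tag{9}$$

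These imply $\mathfrak M\ge c\,\psi_\nu(\eta)/(KL)^2$, which together with (8) proves the theorem.

By (8), we may assume $H^2I\ge1/(2n)$ and apply Lemma A.4. In the next two steps, $f_0=\sum_k\omega_kb_k$, where the sum runs over selected cells and the $\omega_k$ are signs. Source inputs have $s_0=f_0(u)$ and noiseless labels. Every $f_\theta$ is therefore exact on the source.

**Step 2: too few collisions.** Select the $d$ heaviest $w$-blocks for $w=1/(8n^2p)$. Draw independent uniform signs $\theta_j$ and $\omega_k$. A target input in cell $k$ of block $j$ has $s_j=\theta_j\omega_kb_k(u)$. Then $f_\theta=f_0$ in both domains.

Fix a test content with $b_k(u)=h$, where cell $k$ lies in block $j$. Let $\mathcal E$ be the event that cell $k$ has no source point and that no cell of block $j$ has both a source and a target point.

The first condition has probability at least $(1-1/n)^n\ge1/4$. It implies the second if the block is a single cell. Otherwise, the second fails with probability at most $n^2pw=1/8$. So $\mathbb P(\mathcal E)\ge1/8$, and $\mathcal E$ depends only on the contents.

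On $\mathcal E$, flip $\theta_j$ together with the signs $\omega_i$ of all cells of block $j$ that have no source point. This preserves the prior, the data and the test input, but negates $f_0(u)$. The conditional Bayes risk is therefore at least $h^2$. Integrating over $u$ gives

$$\mathfrak M\ge\frac{h^2}{32}\min\{I/8,\ dw/2\},$$

which is the first bound in (9).

**Step 3: misleading collisions.** Let $J$ be the least integer with $J!\ge640n$, so that $J\le CL$. If $np>1/(1440J^2)$, then $\min\{H^2I,\eta/(np)\}\le1440J^2\min\{\varphi_\nu,\eta\}$, and (8) suffices. Assume the contrary, and put

$$\tau^*=\min\Big\{\frac I8,\ \frac{10^{-5}}J,\ \frac{10^{-5}\eta}{h^2J^2np}\Big\}.$$

The second bound in (9) follows from $\mathfrak M\ge ch^2\tau^*$, which we now prove. If $\tau^*<2p$, it follows from (8). Otherwise, select cells of total mass $\tau\in[\tau^*/2,\tau^*]$.

*The prior.* Independently draw uniform signs $\theta_1$ and $\sigma_k$, and pairs $(\lambda_k,a_k)$ from Lemma A.5 with $\lambda_0=16nq_k$. Put $\omega_k=\theta_1a_k\sigma_k$. A target input in cell $k$ has $s_1=\sigma_kb_k(u)$. Thus $f_\theta$ errs exactly on the target cells with $a_k=-1$.

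Let $\Lambda$ equal $\lambda_k\,\nu(\cdot\mid C_k)$ on each selected cell and $16n\nu$ elsewhere. Let $T$ be its total mass, and set $\bar P=\Lambda/T$. By Lemma A.5,

$$\mathbb E[T-16n]\le96Jn\tau\le\frac{16n}{100},\qquad\mathbb E\|f_\theta-f_0\|_Q^2\le576h^2J^2np\,\tau\le\frac\eta{100}.$$

With prior probability at least $0.98$, we thus have $T\le32n$ and mis-specification at most $\eta$. Since $\Lambda\ge16n\nu$, the problem is then a valid instance.

*The experiment.* Give the learner all the $\sigma_k$, which determine $Q$. Also give it a Poisson process of source inputs with content intensity $\Lambda$. With probability at least $0.99$, the process has at least $n$ points. The learner can then run any estimator $\tilde f$ on $n$ of them, chosen at random, and on a simulated target sample. Otherwise it outputs 0.

Let $Z_k$ be the number of source points in cell $k$. The data depend on $\theta_1$ only through the pairs $(Z_k,\ \theta_1a_k\mathbf 1\{Z_k\ge1\})$, which are independent given $\theta_1$. By Lemma A.5, the total variation distance between the cases $\theta_1=1$ and $\theta_1=-1$ is at most $64n/J!\le0.1$. No rule guesses $\theta_1$ with probability above $0.55$.

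*The risk.* Fix a test content with $b_k(u)=h$, and let $x$ be its target input. If $\omega_k\tilde f(x)>0$ and $a_k=1$, then $\sigma_k\operatorname{sign}\tilde f(x)=\theta_1$. Also $\mathbb P(a_k=-1)\le144J^2np\le0.1$. So the loss at $x$ is at least $h^2$ with probability at least $0.35$.

After we exclude invalid instances and short samples, this probability is still at least $0.3$. Integrating over $u$ gives $\mathfrak M\ge0.3\,h^2\tau/4$. ∎

### A.4 Proof of Corollary 2.8

Here $K=O(mL)$. Also $I_\nu(h,p)\le\min\{1,p(2/h)^m\}$, and $I_\nu(h,p)=1$ when $p>(2h)^m$. This gives $\varphi_\nu\asymp\ell^{-2/(m+2)}$. The upper bound on $\psi_\nu$ is (2).

For the lower bound, put $h=p^{1/m}/3$ in (1). The choice $p=d/n^2$ gives $\psi_\nu(\eta)\ge(d/n^2)^{2/m}/9$. For $\eta>0$, the choice $p=(\eta/n)^{m/(m+2)}$ gives $\psi_\nu(\eta)\ge(\eta/n)^{2/(m+2)}/9$ if $p\le1/n$. If instead $p>1/n$, then $(\eta/n)^{2/(m+2)}=\eta/(np)<\eta$. ∎

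### A.5 Proof of Theorem 3.1

Part 1 follows from (5), (6) and Theorem 2.7.

For part 2, take $\ell=n$; extra labels can be ignored by $\Gamma$. Let $\tilde f$ minimize $\Gamma(f)+\widehat E(f)$ over $\mathcal F$. When the certificate is valid and (F3) holds,

$$R_\mu(\tilde f)+\tfrac12\|\tilde f-f_0\|_P^2\le\Gamma(f^*)+2\eta+CdL/n .$$

By (6), every instance has $R_\mu(f^*)\le\eta$ and

$$\mathbb E\|\tilde f-f_0\|_Q^2\le C\big(\mathbb E\Gamma(f^*)+\eta+dL/n\big).$$

Now apply Theorem 2.7 together with $r\ge\psi_\nu(\eta)$. ∎

## B Proofs of the Auxiliary Lemmas

### B.1 Proof of Lemma A.1

**Cells.** Among the contents with $\nu(B(u,h))\ge p$, take a maximal family $z_1,z_2,\dots$ at mutual distances greater than $2h$. The family is finite, because the balls $B(z_k,h)$ are disjoint.

Let $D$ be the set of inputs whose content is within $2h$ of some $z_k$. Then $\mu(D^c)\le I_\nu(h,p)$. Assign each input of $D$ to its nearest $z_k$. Each part has diameter at most $4h$. It also has mass at least $p$, since it contains all inputs within $h$ of its center. As $\mu$ has no atoms, we can split the parts into *cells* of mass in $[p,2p]$.

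**The set $S$.** Call an input of $D$ *deviant* if its value of $f$ differs by more than $8h$ from a fixed median of $f$ on its cell. Let $\delta$ be the total deviant mass. Call a cell *regular* if at most half of its mass is deviant.

Join two regular cells if they contain non-deviant inputs $x$ and $x'$ with $v_f(x,x')>44h$. Take a maximal matching in this graph, with $M$ edges. Let $S$ be the union of $D^c$, the deviant inputs, the irregular cells and the matched cells.

Outside $S$, we have $v_f\le16h$ within a cell. By maximality, $v_f\le44h$ across cells. This proves (a). Also,

$$w:=\mu(S)-I_\nu(h,p)\le3\delta+4pM .$$

**Violating sets.** We build two families of pairs of sets $(A_i,B_i)$. Within each family, all sets are disjoint and have mass at most $2p$, and $v_f>4h$ on $A_i\times B_i$.

- In each cell, let $A_i$ be the heavier of the two deviant sets, above and below the median. Let $B_i$ be the inputs of the cell weakly on the other side of the median, so that $\mu(B_i)\ge p/2$. Violations exceed $8h-4h$, and $\sum_i\mu(A_i)\mu(B_i)\ge p\delta/4$.
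- For each matching edge, let $A_i$ and $B_i$ be the non-deviant parts of its two cells. Violations exceed $44h-32h-8h$, and $\sum_i\mu(A_i)\mu(B_i)\ge p^2M/4$.

One of the two sums is at least $pw/28$. Fix that family.

**Sampling.** First draw a Poisson number of points from $\mu'$, with mean $n/2$. Disjoint sets are hit independently. A set with $\mu(A)\le2/n$ is hit with probability at least $n\mu(A)/(4\kappa)$.

The number of indices $i$ for which both $A_i$ and $B_i$ are hit is therefore a sum of independent indicators, with mean $\xi\ge n^2pw/(448\kappa^2)$. By Chernoff's bound, it is below $\xi/2-4t$ with probability at most $e^{-t}$.

This count can only increase when points are added, and the Poisson number is at most $n$ with probability at least $1/2$. The failure probability for exactly $n$ points is thus at most $2e^{-t}$. ∎

### B.2 Proof of Lemma A.2

Let $t(x)$ be the largest $h\in\mathcal H$ with $x\in S_h$. If there is none, let $t(x)=\frac12\min\mathcal H\le1/n$.

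Given $x,x'$, put $h=2\max\{t(x),t(x')\}$. Either $h\in\mathcal H$ and both points lie outside $S_h$, or $h=2\ge v_f(x,x')$. In both cases, $v_f(x,x')\le88(t(x)+t(x'))$. Define

$$g(x)=\inf_y\{f(y)+88t(y)+\rho(x,y)\}.$$

This is a 1-Lipschitz function of the content. The choice $y=x$ gives $g\le f+88t$, and the bound on $v_f$ gives $g\ge f-88t$. Clip $g$ to $[-1,1]$ and integrate $(88t)^2$. ∎

### B.3 Proof of Lemma A.3

Couple $U\sim\nu$ and $U'\sim\bar P'$ so that $\mathbb E\rho(U,U')^2\le\Delta^2$. For fair $g$, the function $g-f_0$ is 2-Lipschitz, so $\|g-f_0\|_Q\le\|g-f_0\|_{P'}+2\Delta$. Hence

$$\|f-f_0\|_Q\le\|f-g\|_Q+\|f-g\|_{P'}+\sqrt\kappa\,\|f-f_0\|_P+2\Delta .$$

The first two terms sum to at most $2\|f-g\|_\mu$. Taking the infimum over $g$ proves the first claim.

If $\nu(B(U,h/2))\ge2p$ and $\rho(U,U')\le h/2$, then both $B(U,h)$ and $B(U',h)$ have $\bar\mu$-mass at least $p$. Therefore

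$$I_{\bar\mu}(h,p)\le I_\nu(h/2,2p)+4\Delta^2/h^2 .$$

When $2p\le1/n$, the minimum in (1) for $\bar\mu$ is thus at most $4\Delta^2+8\psi_\nu(a)$. When $2p>1/n$, its second entry is at most $2(a+d/n)$. ∎

### B.4 Proof of Lemma A.4

Let $A=\{u:\nu(B(u,H))<p\}$ and $\epsilon=1/(8nN_\nu)$. We remove balls from $\mathcal U$ one at a time. Write $\nu'$ for the restriction of $\nu$ to the part not yet removed.

While some $z\in A$ has $\nu'(B(z,H/4))\ge\epsilon$, consider the radii $r_j=H/4+2hj$ for $0\le j\le K$. They are at most $H/2$. Since $2^K\epsilon\ge1$, some $j<K$ has

$$\nu'(B(z,r_{j+1}))\le2\nu'(B(z,r_j)).$$

Declare the remaining part of $B(z,r_j)$ a *core* $O_k$, and remove $B(z,r_{j+1})$. Each step removes mass at least $\epsilon$, so the process stops.

The hypothesis gives $H\ge1/(2n)$ and $I\ge1/(2n)$. Each of the $N_\nu$ covering sets that meets $A$ thus lies in a ball $B(z,H/4)$ with $z\in A$. So the remaining mass of $A$ is at most $N_\nu\epsilon+1/(8n)\le I/2$. The removed mass $V$ is therefore at least $I/2$, and the cores carry at least $V/2$.

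Put $b_k=(h-\operatorname{dist}(\cdot,O_k))_+$. The cores are at least $2h$ apart, so the cells $C_k$ are disjoint. For $u\in C_k$ and $u'\in C_j$ with $j\ne k$, the triangle inequality gives $b_k(u)+b_j(u')\le\rho(u,u')$. Since each $b_k$ is 1-Lipschitz, this proves (a).

Each cell lies in its removed ball, so $q_k<p$ and $\sum_kq_k\le V$. Discard the cells with $\nu(O_k)<q_k/4$. Their cores carry at most $V/4$, so the other cores carry at least $V/4\ge I/8$. This proves (b). ∎

### B.5 Proof of Lemma A.5

Let $x_j=j^2/J^2$ for $1\le j\le J$. Let $w_j=\prod_{i\ne j}(\lambda_0-x_i)/(x_j-x_i)$ be the Lagrange weights at $\lambda_0$. Since $0<\lambda_0\le x_1$,

$$|w_j|\le\prod_{i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2 .$$

Give the pair $(\lambda_0,+1)$ mass $\alpha e^{\lambda_0}$. Give the pair $(x_j,-\operatorname{sign}w_j)$ mass $\alpha\lambda_0|w_j|e^{x_j}/x_j$. Here $\alpha\le1$ is the normalizing constant. Then

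$$\mathbb P(a=-1)\le2e\lambda_0J^2\sum_jj^{-2}\le9J^2\lambda_0,\qquad\mathbb E\lambda\le\lambda_0+2eJ\lambda_0 .$$

Finally, for $i\ge1$,

$$\mathbb E[a\mathbf 1\{Z=i\}]=\frac{\alpha\lambda_0}{i!}\Big(\lambda_0^{i-1}-\sum_jw_jx_j^{i-1}\Big).$$

This vanishes for $i\le J$, because interpolation is exact for polynomials of degree below $J$. The absolute values of the remaining terms sum to at most $\lambda_0(1+2J)\sum_{i>J}1/i!\le4\lambda_0/J!$. ∎

## C Background on the Techniques

Several ingredients come from property testing. Birthday arguments on graphs of violated pairs are used for testing monotonicity by Fischer *et al.* [11], and Blais *et al.* [12] study distribution-free testing from samples. Berman *et al.* [13] relate the distance from the Lipschitz class to matchings of violated pairs. Those results test one function at a time. Theorem 2.3 is uniform over a class, tolerates observed violations, and adapts to the population at every scale.

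Canonne *et al.* [14] found a smooth trade-off between tolerance and sample size in distribution testing, which is analogous to the dependence of $\psi_\nu(a)$ on $a$. Lemma A.5 is a version of the moment matching used for support-size estimation by Wu and Yang [15]. Lemma A.4 uses the ball-growing method of Leighton and Rao [16], and Lemma A.2 uses McShane's extension formula. The first inequality of Lemma A.3 is the Lipschitz counterpart of the extrapolation argument of Mukherjee *et al.* [1].
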